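\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The generalization of networks trained by gradient descent\\ can be computed without a model of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
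\maketitle

\begin{abstract}
Nagarajan and Kolter showed that uniform convergence can be vacuous for models that generalize well. They conjectured that gradient descent learns a simple predictor together with fluctuations specific to the training set. For networks that learn features, exact descriptions of this kind have required a model of the data, such as a Gaussian mixture or independent coordinates. We remove that requirement. Consider a smooth network of fixed width and depth, with inputs of any dimension, trained for a fixed number of gradient steps on an \emph{arbitrary} distribution with normalized inputs. We determine its test loss and its training loss up to an error controlled by one number: the fourth moment of the inner product of two independent inputs. We also show that this number has to be small for the conclusion to hold. The trained weights split into a deterministic part and a fluctuation. The fluctuation acts as Gaussian noise on test points and carries an additional, explicit memory of each training point. Subtracting this memory gives a generalization bound for the unmodified network that is computed from one training run and is asymptotically exact, even in settings where uniform convergence is vacuous.
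\end{abstract}

\section{Introduction}

Overparameterized networks can fit random labels, and yet they generalize on real ones \citep{zhang}. \citet{nk} listed what a bound explaining this should do. It should be small, it should apply to the network that training actually produces, and it should follow the true error as the architecture, the label noise and the sample size vary. They then gave examples in which no two-sided uniform convergence bound can do so. They conjectured a mechanism, namely that the learned weights are the sum of a simple part, which determines most test predictions, and a part that records accidents of the training set. Finally, they asked for tools that go beyond uniform convergence.

The sharpest tool developed since then is dynamical mean-field theory, which gives the exact test error of gradient descent on a non-convex model \citep{mignacco,ccm,gerbelot,hi}. But it gives up the main virtue of uniform convergence, which is that it works for every distribution. The existing theorems assume Gaussian inputs or independent coordinates. Real inputs have neither property, and we have no tractable model that describes them.

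In this paper we show that no such model is needed. Scale the inputs so that $|x|\le1$ and $m\,\E[xx^\top]\preceq I$, where $m$ is the sample size. The scaling alone forces $m\,\E\ip{x}{x'}^4\le 1$ for independent inputs $x,x'$. We prove that once this trivial bound is beaten by a large enough power of $\log m$, the test and training losses of the network are given by an explicit deterministic recursion. The coordinates of $x$ may depend on each other in any way, and the label may depend on $x$ in any way.

\subparagraph{The contributions in more detail.}
Our main result, Theorem~\ref{thm:main}, gives the distribution of the first-layer pre-activations on test points and on training points, together with the weights of all the other layers. All layers are trained, and the network is not linearized. The theorem covers fully connected networks, as well as convolutional and attention networks with a fixed number of patches or tokens. Proposition~\ref{prop:converse} is a converse, valid for every input distribution: if the fourth moment above is not small, the conclusion fails already for one step on random labels.

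Second, Theorem~\ref{thm:bound} turns this description into a generalization bound. The bound uses no held-out data and no retraining, and it differs from the true test loss by a vanishing amount.

Third, Corollary~\ref{cor:conj} proves a precise form of the conjecture of \citet{nk} for these networks. The simple part turns out to be a single deterministic network.

The results have limits. The width, the depth and the number of steps are fixed while the sample size and the input dimension grow, so the overparameterization lies in the first layer. The activations must be smooth, which allows softplus and GELU but not ReLU itself. Our error terms are non-asymptotic, but we do not optimize their constants and claim no numerical guarantee on a particular dataset.

\subsection{Related Work}

\subparagraph{Beyond uniform convergence.}
The negative results of \citet{nk} have been extended to other families of bounds \citep{bl,glasgow,gastpar}. On the positive side, one can apply uniform convergence to a surrogate \citep{ndr} or only to interpolators \citep{kzss}. Two-layer networks have been analyzed directly on particular mixture distributions \citep{glasgow,fcb}. \citet{shamir} identified the limit of linear interpolators on inputs made of an arbitrary low-dimensional part and a nearly orthogonal part, which anticipates Corollary~\ref{cor:conj} in the linear case.

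\subparagraph{Exact dynamics.}
Recursions like ours were first derived by physicists \citep{abuz,mignacco}. They were proved for data with independent entries by \citet{ccm} and for Gaussian data by \citet{gerbelot}. The closest work is that of \citet{hi}, who treat multi-layer networks of finite width on features with independent entries and also estimate the test error along the trajectory. Related universality theorems cover matrices with sign or permutation invariance \citep{dls,wzf}. Within their models these works give things that we do not, such as continuous time or better rates. To our knowledge, no earlier result describes the dynamics for independent examples with arbitrary dependence inside each example.

\subparagraph{Dependent features in convex problems.}
For convex estimators, independence has been relaxed to concentration conditions \citep{mis,yltl}, and the risk of empirical minimizers is universal when suitable projections of the features are Gaussian \citep{mos}. In particular, \citet{yltl} describe a test prediction as a non-Gaussian mean plus Gaussian noise. We assume no concentration, and as a result both the noise variance and the memory vary from one input to another. An input-dependent self-consistent equation appears in the work of \citet{nllm} on randomly sampled matrices.

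\subparagraph{Leave-one-out methods.}
We use the leave-one-out method of \citet{elkaroui}. Our bound is a form of approximate leave-one-out validation \citep{rm}; see \citep{lrb,pwt,tb} for risk estimates along the path of an iterative algorithm. Our proof of Gaussianity borrows the idea of applying a Poincar\'e inequality twice from \citet{chatterjee}.

\section{Gradient descent vs.\ a mean-field recursion}
\label{sec:setup}

\textbf{Setup and notations.}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. An example $z\sim\cD$ consists of an input and a label. The training set $z_1,\dots,z_m$ is drawn i.i.d.\ from $\cD$, and $m\ge3$.

The first layer has weights $w\in\R^N$ and computes the pre-activations $a=X^\top w\in\R^q$, where $X=X(z)$ is an $N\times q$ matrix determined by the input. A fully connected layer with $q$ units has $X=I_q\otimes x$. For a layer shared across patches or tokens, we place one such block for each patch side by side. The remaining layers have weights $\theta\in\R^r$, and the output of the network is $f(a,\theta)$. We write $X_i=X(z_i)$, and $X'$ for an independent copy of $X$.

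As in \citep{nk}, the initialization $(w_0,\theta_0)$ is fixed independently of the sample. For $t=0,\dots,T-1$, training performs the update
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\sum_{i=1}^m X_i\nabla_a\ell_t(X_i^\top w_t,\theta_t,z_i),\qquad
\theta_{t+1}=\theta_t-\frac1m\sum_{i=1}^m\nabla_\theta\ell_t(X_i^\top w_t,\theta_t,z_i),
\end{equation}
where $\ell_t$ is the loss multiplied by the learning rate. In terms of the inputs $\sqrt m X$ and the weights $(w/\sqrt m,\theta)$, this is plain gradient descent on the average loss. Random minibatches that contain a constant fraction of the data are also covered: let $z$ carry an independent list of the steps at which it is used, and set $\ell_t=0$ at the other steps.

\subparagraph{Assumptions.} We make one assumption on scale and one on smoothness.
\begin{itemize}
\item[(A1)] $\|X\|\le1$ and $m\,\E[XX^\top]\preceq I$.
\item[(A2)] For a nondecreasing function $L\ge1$, we have $|\theta_0|^2+\E|X^\top w_0|^2\le L(0)$, and each $\ell_t$ is $C^4$ in $(a,\theta)$ with
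$\|\partial_a^j\partial_\theta^k\ell_t(a,\theta,z)\|\le L(|\theta|)(1+|a|)^k$ for $1\le j+k\le4$.
\end{itemize}
Every bounded distribution satisfies (A1) after rescaling, so (A1) only sets the unit in which the learning rate is measured. The interesting case is when $\|X\|$ is still of order one, that is, when the effective rank of the inputs is at least of order $m$. A bounded number of steps can then memorize individual examples.

Assumption (A2) holds for fully connected networks with the cross-entropy loss and tanh, softplus or GELU activations. It also holds for any smooth architecture and loss with bounded labels, if the first layer is followed by tanh or by a smooth normalization such as $a/\sqrt{1+|a|^2}$.

\begin{definition}
The \textbf{overlap} of $\cD$ at sample size $m$ is $\ \zeta:=m\,\E\|X^\top X'\|^4+1/m$.
\end{definition}

By (A1), $m\E\|X^\top X'\|^2\le q$, so $\zeta\le q+1$ always. If $\|X^\top X'\|\le m^{-\alpha}$ outside an event of probability $m^{-1-2\alpha}$, then $\zeta\le(q+1)m^{-2\alpha}+1/m$. Thus the overlap is small whenever two independent inputs are nearly orthogonal. This needs very little randomness. For example, the input $x=m^{-1/2}(\cos 2^j\tau,\sin 2^j\tau)_{j\le m}$ is generated by a single uniform angle $\tau$ and has $\zeta\le3/m$.

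\subparagraph{The recursion.}
We stack all quantities over the times $0,\dots,T$. Thus $w=(w_0,\dots,w_T)$, the matrix $X$ acts on each time separately, and a stacked $w_0$ means the constant trajectory. A map of trajectories is \emph{causal} if its value at time $t$ depends only on times $\le t$, and \emph{strictly causal} if it depends only on times $<t$.

\begin{definition}\label{def:rec}
The \textbf{mean-field recursion} defines deterministic trajectories $\bar w,\bar\theta$ and, for each example $z$, a \emph{response} matrix $R(z)$ and a \emph{noise covariance} $V(z)$, both of size $q(T+1)$. Let
\begin{equation}\label{eq:F}
F(a,z)_t:=-\sum_{s<t}\nabla_a\ell_s(a_s,\bar\theta_s,z).
\end{equation}
Let $\bar c(b,z)$ be the solution of $\bar c=F(b+R(z)\bar c,z)$, and let $\partial\bar c$ be its Jacobian in $b$. Given $z$, set
\begin{equation}\label{eq:fields}
\bar b\sim\mathcal N\big(X^\top\bar w,\,V(z)\big),\qquad \bar a:=\bar b+R(z)\,\bar c(\bar b,z).
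\end{equation}
With $\bar c$ and $\partial \bar c$ evaluated at $(\bar b,z)$, and expectations taken over $z$ and $\bar b$,
\begin{equation}\label{eq:rec}
\begin{aligned}
\bar w&=w_0+m\,\E[X\bar c], &\qquad \bar\theta_{t+1}&=\bar\theta_t-\E\nabla_\theta\ell_t(\bar a_t,\bar\theta_t,z),\quad \bar\theta_0=\theta_0,\\
\bar J&=\big(I-m\,\E[X\,\partial\bar c\,X^\top]\big)^{-1}, & R(z)&=X^\top\bar JX,\\
\Gamma&=m\,\E[X\bar c\,\bar c^\top X^\top], & V(z)&=X^\top\bar J\,\Gamma\bar J^\top X.
\end{aligned}
\end{equation}
\end{definition}

There is no fixed point to find. The map $F$ is strictly causal and $R$ is causal, so the objects up to time $t$ determine $\bar c$ up to time $t+1$. Then \eqref{eq:rec} determines everything else up to time $t+1$.

The terms have simple meanings. The vector $\bar b$ is the trajectory of the pre-activations of an example that is not in the training set. If the example is added to the training set, it contributes the accumulated gradient $\bar c$. The matrix $\bar J$ describes how the other examples react to this contribution. The net effect on the example's own pre-activations is the \emph{memory} $R\bar c$.

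Both $R$ and $V$ are quadratic forms in $X$. When such forms concentrate, they do not depend on $z$, and \eqref{eq:rec} takes the familiar shape of dynamical mean-field theory. For a general distribution they differ from one example to another.

\section{Provable generalization without a model of the data}

\subparagraph{Preliminaries.}
A \emph{test function} is a measurable $\psi(a,\theta,z)\in[-1,1]$, with $a\in\R^q$ and $\theta\in\R^r$, such that
\begin{equation}\label{eq:lip}
|\psi(a,\theta,z)-\psi(a',\theta',z)|\le L\big(\max(|\theta|,|\theta'|)\big)\big(|a-a'|+(1+|a|)|\theta-\theta'|\big).
\end{equation}
Its dependence on $z$ is unrestricted. Throughout, $C$ and $\kappa$ denote positive constants that depend only on $T,q,r,L$ and may change from line to line. They do not depend on $\cD$, $N$ or $m$.

\subsection{The test loss and the training loss}

\begin{theorem}\label{thm:main}
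Assume (A1) and (A2). For every test function $\psi$,
\begin{align}
\E\Big|\,\E_z\psi(X^\top w_T,\theta_T,z)-\E\psi(\bar b_T,\bar\theta_T,z)\Big|&\le C(\log m)^C\zeta^\kappa,\label{eq:test}\\
\E\Big|\frac1m\sum_{i=1}^m\psi(X_i^\top w_T,\theta_T,z_i)-\E\psi(\bar a_T,\bar\theta_T,z)\Big|&\le C(\log m)^C\zeta^\kappa.\label{eq:train}
\end{align}
The outer expectations are over the training set, and $\E_z$ is over a fresh example.
\end{theorem}

In other words, on test data the trained network behaves like the deterministic network $(\bar w_T,\bar\theta_T)$ with Gaussian noise added to its first layer. The whole generalization gap comes from the memory $\bar a-\bar b$. Only the noise is Gaussian. The mean $X^\top\bar w$, which carries the learned features, keeps whatever distribution the data give it.

The condition on the overlap cannot be dropped, for any input distribution.

\begin{proposition}\label{prop:converse}
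Let $q=1$, and let $X$ have any distribution satisfying (A1). Take independent uniform labels $y\in\{\pm1\}$, $T=1$, $w_0=0$ and $\ell_0=-ya$. Then for some test function, the left side of \eqref{eq:test} is at least $\kappa\,(\zeta-4/m)_+^2$, where $\kappa>0$ is an absolute constant.
\end{proposition}

So $\zeta\to0$ is necessary for the recursion to describe all labelings and losses, and $\zeta\le(\log m)^{-C}$ is sufficient.

\subparagraph{Proof outline.}
The full proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. We first freeze $\theta$ at $\bar\theta$, which is justified at the end.

Adding one example changes the weights by a vector of bounded length. A Cauchy--Schwarz inequality for fourth-order tensors shows that, when $\zeta$ is small, this vector is nearly orthogonal to \emph{every} other training input. The effect of the new example on the others can therefore be linearized, although its effect on itself cannot. It follows that the $m$ leave-one-out differences of the weights form, up to a small error, a matrix of bounded operator norm. With the Efron--Stein inequality, this gives an approximate Poincar\'e inequality for the weights.

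The key step applies this inequality twice. Consider a population average $m\E_z[X\varphi(X^\top w,z)]$ as a function of $w$. The squared Hilbert--Schmidt norm of its second derivative is controlled by $\E\|X^\top X'\|^3$, which is small. Hence its first derivative barely fluctuates with the training set. Hence the average itself is nearly \emph{affine} in $w$ over the range that $w$ explores. This replaces the Gaussian integration by parts that a model of the data would supply.

Exchangeability then identifies the mean, the response and the covariance, one time step at a time. The same affine approximation is Stein's identity for the pre-activations, and so they are Gaussian.

\subsection{A tight bound computed from the training set}

The recursion involves the unknown distribution. We now show that the memory of each example can also be read off from the training run.

Let $\hat F$ be given by \eqref{eq:F} with the actual iterates $\theta_s$ in place of $\bar\theta_s$. Put
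\[
\hat a_i=X_i^\top w,\qquad \hat c_i=\hat F(\hat a_i,z_i),\qquad \hat D_i=\partial_a\hat F(\hat a_i,z_i).
\]
Let $K$ be the Gram matrix with blocks $X_i^\top X_j$, and let $\hat D$ be block diagonal with blocks $\hat D_i$. Let $\hat M_i$ be the $i$th diagonal block of $K(I-\hat DK)^{-1}$. The \emph{corrected pre-activations} are
\begin{equation}\label{eq:bhat}
\hat b_i:=\hat a_i-\hat M_i(I+\hat D_i\hat M_i)^{-1}\hat c_i .
\end{equation}
Both inverses exist, because strictly causal matrices are nilpotent.

\begin{theorem}\label{thm:bound}
Assume (A1) and (A2). For every test function $\psi$,
\[
\E\Big|\,\E_z\psi(X^\top w_T,\theta_T,z)-\frac1m\sum_{i=1}^m\psi(\hat b_{i,T},\theta_T,z_i)\Big|\le C(\log m)^C\zeta^\kappa .
\]
\end{theorem}

For binary classification, suppose that the output $f$ satisfies the Lipschitz condition \eqref{eq:lip}. Let $\cL^{(\gamma)}(u,y)=\min\{1,(1-yu/\gamma)_+\}$ be the ramp loss, with $0<\gamma\le1$. Then $\gamma\cL^{(\gamma)}(f(a,\theta),y)$ is a test function. By Markov's inequality, with probability at least $1-\delta$,
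\[
\Pr_{\cD}\big[y f(X^\top w_T,\theta_T)\le0\big]\ \le\ \frac1m\sum_{i=1}^m\cL^{(\gamma)}\big(f(\hat b_{i,T},\theta_T),y_i\big)+\frac{C(\log m)^C\zeta^\kappa}{\gamma\delta}.
\]
This looks like a margin bound, but it uses the corrected margins and contains no norm of the trained weights. On the same event, it exceeds the true ramp loss by at most twice its last term. Up to that term, it therefore depends on the architecture, the label noise and the sample size exactly as the true ramp loss does.

\subsection{The deep learning conjecture}

Write $w=\bar w+(w-\bar w)$. The first part is a single hypothesis, so it trivially obeys uniform convergence. By Theorem~\ref{thm:main}, the second part acts on test points as Gaussian noise. \citet{nk} conjectured that it is negligible there. Proposition~\ref{prop:converse}'s one-step example, in which the noise variance is $m\E_{z'}(X^\top X')^2$, shows that this needs the second moment
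\[
\chi:=m\,\E\|X^\top X'\|^2+1/m\ \ge\ \zeta
\]
to be small. That is also enough.

\begin{corollary}\label{cor:conj}
Assume (A1) and (A2). Let $\tilde a(z)$ be the solution of $\tilde a=X^\top\bar w+X^\top X\,F(\tilde a,z)$. For a fresh example $z$,
\[
\E\min\big\{1,\ |X^\top(w_T-\bar w_T)|+|\theta_T-\bar\theta_T|\big\}\le C(\log m)^C\chi^\kappa ,
\]
while for each training example $z_i$,
\[
\E\min\big\{1,\ |X_i^\top w_T-\tilde a_T(z_i)|\big\}\le C(\log m)^C\chi^\kappa .
\]
\end{corollary}

So when $\chi$ is small, the trained network agrees with one deterministic network on most test points. At a training point it is displaced by the sum of that point's own gradient steps.

\begin{remark}[The bad dataset]
The lower bounds of \citep{nk} evaluate the model on $\pi(z_1),\dots,\pi(z_m)$, where $\pi$ is a map that preserves $\cD$. Theorem~\ref{thm:main} also gives this loss. Apply it to the matrix $[X(z),X(\pi z)]/\sqrt2$, with a loss that reads only the first block. This matrix satisfies (A1) and has overlap at most $C\zeta$. By \eqref{eq:train}, the pre-activations at $\pi(z)$ are those of a test point, shifted by $X(\pi z)^\top\bar JX(z)\bar c$.

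The linear example of \citep{nk}, with $D\ge m$ noise coordinates, is the case $q=T=1$, after dividing the inputs by $6$ and discarding an event of exponentially small probability. The recursion gives a test margin with mean $4$ and variance about $1024\,m/D$. The memory adds about $32$ on the training set and subtracts about $32$ on the noise-negated set. Our theorems thus apply in the setting where they proved uniform convergence to be vacuous.
\end{remark}

\section{Conclusion and Future Work}

We have shown that an exact theory of generalization for feature-learning networks does not need a model of the data. Near-orthogonality of independent inputs is enough, and it is also necessary for this description. The theory separates what the network learns from what it memorizes, and it yields a tight bound for the network that training produces.

Three extensions remain open. The first is to let the number of steps grow, which is needed to see memorization when the input covariance has a few very large eigenvalues. The second is to let the hidden layers grow with the sample size. The third is to treat ReLU activations and batches of bounded size.

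\begin{thebibliography}{99}\small
\bibitem[Agoritsas et al.(2018)]{abuz} E. Agoritsas, G. Biroli, P. Urbani and F. Zamponi. Out-of-equilibrium dynamical mean-field equations for the perceptron model. \emph{J. Phys. A}, 2018.
\bibitem[Barbour(1990)]{barbour} A. D. Barbour. Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields}, 1990.
\bibitem[Bartlett and Long(2021)]{bl} P. L. Bartlett and P. M. Long. Failures of model-dependent generalization bounds for least-norm interpolation. \emph{JMLR}, 2021.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Celentano et al.(2021)]{ccm} M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
\bibitem[Chatterjee(2009)]{chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 2009.
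\bibitem[Dudeja et al.(2023)]{dls} R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.}, 2023.
\bibitem[El Karoui et al.(2013)]{elkaroui} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{PNAS}, 2013.
\bibitem[Frei et al.(2022)]{fcb} S. Frei, N. S. Chatterji and P. L. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. \emph{COLT}, 2022.
\bibitem[Gastpar et al.(2024)]{gastpar} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024.
\bibitem[Gerbelot et al.(2024)]{gerbelot} C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborov\'a. Rigorous dynamical mean-field theory for stochastic gradient descent methods. \emph{SIAM J. Math. Data Sci.}, 2024.
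\bibitem[Glasgow et al.(2022)]{glasgow} M. Glasgow, C. Wei, M. Wootters and T. Ma. Max-margin works while large margin fails: generalization without uniform convergence. arXiv:2206.07892, 2022.
\bibitem[Han and Imaizumi(2025)]{hi} Q. Han and M. Imaizumi. Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898, 2025.
\bibitem[Koehler et al.(2021)]{kzss} F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. \emph{NeurIPS}, 2021.
\bibitem[Luo et al.(2023)]{lrb} Y. Luo, Z. Ren and R. F. Barber. Iterative approximate cross-validation. \emph{ICML}, 2023.
\bibitem[Mignacco et al.(2020)]{mignacco} F. Mignacco, F. Krzakala, P. Urbani and L. Zdeborov\'a. Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. \emph{NeurIPS}, 2020.
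\bibitem[Misiakiewicz and Saeed(2024)]{mis} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
\bibitem[Montanari and Saeed(2022)]{mos} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem[Nagarajan and Kolter(2019)]{nk} V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}, 2019.
\bibitem[Negrea et al.(2020)]{ndr} J. Negrea, G. K. Dziugaite and D. M. Roy. In defense of uniform convergence: generalization via derandomization with an application to interpolating predictors. \emph{ICML}, 2020.
\bibitem[Niu et al.(2025)]{nllm} C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.
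\bibitem[Patil et al.(2024)]{pwt} P. Patil, Y. Wu and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. \emph{AISTATS}, 2024.
\bibitem[Rahnama Rad and Maleki(2020)]{rm} K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{JRSS B}, 2020.
\bibitem[Shamir(2022)]{shamir} O. Shamir. The implicit bias of benign overfitting. \emph{COLT}, 2022.
\bibitem[Tan and Bellec(2026)]{tb} K. Tan and P. C. Bellec. Generalization error estimation for primal--dual algorithms in non-smooth regression. arXiv:2608.13870, 2026.
\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Wang et al.(2024)]{wzf} T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 2024.
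\bibitem[Yaakoubi et al.(2026)]{yltl} C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
\bibitem[Zhang et al.(2017)]{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\end{thebibliography}

\appendix

\section{Useful Lemmas}

We write $Y=O_*(s)$ if, for every $k\ge1$,
\[
(\E|Y|^k)^{1/k}\le C_k(\log m)^{C_k}s.
\]
We write $Y=o_*(s)$ if the same holds with an extra factor $\zeta^{\kappa_k}$, where $\kappa_k>0$. For matrices, the operator norm is meant unless we say otherwise.

We use the following rules without comment. They follow from the inequalities of H\"older and Jensen, and from $1/m\le\zeta\le q+1$.
\begin{itemize}
\item $O_*(1)\cdot o_*(1)=o_*(1)$, and $m^{-1/2}=o_*(1)$.
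\item Both classes are preserved by positive powers and by conditional expectations.
\item If $Y=O_*(1)$ and $\E|Y|=o_*(1)$, then $Y=o_*(1)$.
\end{itemize}

We also use the Efron--Stein inequality \citep[Theorem 3.1]{blm}. If $Y$ is a vector-valued function of independent examples, and $Y_j$ is any function of all the examples but the $j$th, then $\E|Y-\E Y|^2\le\sum_j\E|Y-Y_j|^2$.

\begin{lemma}\label{lem:Lambda}
$\Lambda:=1+\|\sum_{i\le m}X_iX_i^\top\|$ is $O_*(1)$.
\end{lemma}

\begin{proof}
A sum $Y$ of independent matrices between $0$ and $I$ satisfies $\E\tr e^Y\le\tr e^{(e-1)\E Y}$ \citep[Lemmas 3.4 and 5.8]{tropp}. Take $Y=\sum_iX_iX_i^\top$, so that $\E Y\preceq I$ and $\tr\E Y\le Cm$. Subtract $\tr I$ from both sides and use $e^{(e-1)s}-1\le5s$ on $[0,1]$. This gives $\E e^{\|Y\|}\le Cm$.
\end{proof}

For a vector-valued function $h(z)$ and a matrix-valued function $H(z)$, define
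\[
\cU[h]:=m\,\E_z[Xh],\qquad \cK[H]:=m\,\E_z[XHX^\top].
\]
If $h$ or $H$ also depends on a training set, only $z$ is integrated.

\begin{lemma}\label{lem:ops}
For every vector $v$ and matrix $A$, we have $m\E_z|X^\top v|^2\le|v|^2$ and $m\E_z\|X^\top AX\|_F^2\le\|A\|_F^2$. Moreover,
\[
|\cU[h]|^2\le m\E_z|h|^2,\qquad \|\cK[H]\|_F^2\le m\E_z\|H\|_F^2,\qquad \|\cK[H]\|\le\sup_z\|H\|.
\]
\end{lemma}

\begin{proof}
The first bound is (A1). The second follows from (A1) and $\|X^\top AX\|_F\le\|AX\|_F$. The next two are their duals. The last follows from $m\E_z[|X^\top v|\,|X^\top v'|]\le|v||v'|$.
\end{proof}

The next lemma contains everything we need about the overlap.

\begin{lemma}\label{lem:overlap}
The following hold.
\begin{enumerate}
\item[(a)] If $v_1,\dots,v_n$ are fixed vectors with $n\le Cm$ and $\|\sum_jv_jv_j^\top\|\le\lambda$, then $\sum_j\E_z|X^\top v_j|^4\le C\lambda^2\sqrt\zeta$.
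\item[(b)] For a fixed matrix $A$, $\ m\E\|X^\top AX'\|^4\le C\|A\|^4\zeta$.
\item[(c)] Let $G_z$ be linear maps from vectors to matrices, each of norm at most $C$. Then the linear map $v\mapsto\cK[G_z(X^\top v)]$ has squared Hilbert--Schmidt norm at most $Cm\sqrt\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $X$ has at most $C$ columns. Each column $u$ satisfies $|\E u^{\otimes4}|^2=\E\ip{u}{u'}^4\le\zeta/m$, where $u'$ is an independent copy of $u$.

For (a), write $\sum_j\E\ip{u}{v_j}^4=\ip{\E u^{\otimes4}}{\sum_jv_j^{\otimes4}}$. Since $|\sum_jv_j^{\otimes4}|^2=\sum_{j,k}\ip{v_j}{v_k}^4\le n\lambda^4$, the claim follows from Cauchy--Schwarz.

For (b), any two columns satisfy $\E\ip{u_1}{Au_2'}^4=\ip{\E u_1^{\otimes4}}{A^{\otimes4}\E u_2^{\otimes4}}\le\|A\|^4\zeta/m$.

For (c), view the map as a tensor of order three. It is a sum of at most $C$ terms $m\E[g(z)\,u_1\otimes u_2\otimes u_3]$, where $|g|\le C$ and $u_1,u_2,u_3$ are columns of $X$. Each term has squared norm at most
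\[
Cm^2\E\|X^\top X'\|^3\le Cm\,\big(m\E\|X^\top X'\|^2\big)^{1/2}\zeta^{1/2}\le Cm\sqrt\zeta.\qedhere
\]
\end{proof}

\section{Proof for Theorems~\ref{thm:main} and~\ref{thm:bound}}
\label{app:main}

We first note that the objects in the recursion are bounded:
\begin{equation}\label{eq:bounded}
|\bar\theta|,\quad \E|\bar a|^2,\quad \|\bar J\|,\quad \|\Gamma\|,\quad \|R(z)\|,\quad \|V(z)\|\ \le\ C.
\end{equation}
In addition, $F$, $\bar c$ and their first three derivatives are bounded by $C$, uniformly in $z$.

To see this, suppose that it holds up to time $t$. By (A2), $\bar\theta_{t+1}$ is bounded, and so are $F_{t+1}$ and its derivatives. The same then holds for $\bar c_{t+1}$, which is obtained from $F$ and $R$ by finitely many substitutions. Lemma~\ref{lem:ops} now bounds $\Gamma$, $I-\bar J^{-1}$ and $|\bar w-w_0|^2/m$ up to time $t+1$. Since $I-\bar J^{-1}$ is strictly causal, $\bar J$ is a sum of at most $T+1$ of its powers. This gives \eqref{eq:bounded} up to time $t+1$.

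\subsection{The frozen system}
\label{app:frozen}

Replace $\theta_t$ by $\bar\theta_t$ in the update of $w$. For a subset $S$ of the training set, the resulting trajectory $\omega_S$ is the unique solution of
\[
\omega=\Psi_S(\omega):=w_0+\sum_{i\in S}X_iF(X_i^\top\omega,z_i).
\]
Until Section~\ref{app:unfreeze}, we use only that $F$ is strictly causal and that $F$ and its first three derivatives are bounded. After replacing $F(a,z)$ by $F(a+X^\top w_0,z)$, we may therefore assume until then that $w_0=0$. In particular $|\omega_S|^2\le C\Lambda m$.

The map $\Psi_S$ is strictly causal and $C\Lambda$-Lipschitz. By induction on time, every trajectory $v$ satisfies
\begin{equation}\label{eq:stable}
|v-\omega_S|\le(C\Lambda)^{T+1}\,|v-\Psi_S(v)|.
\end{equation}
Define
\[
J_S:=\Big(I-\sum_{i\in S}X_iD_iX_i^\top\Big)^{-1},\qquad D_i:=\partial F(X_i^\top\omega_S,z_i).
\]
The matrix $J_S$ is causal, its norm is at most $(C\Lambda)^{T+1}$, and $J_S-I$ has rank at most $Cm$.

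Now let $S$ have fewer than $m$ examples, and let $z$ be one more independent example. We write $\omega,J$ for the objects of $S$, and $\omega^+,J^+$ for those of $S\cup\{z\}$. Define the following functions of $(S,z)$:
\[
b=X^\top\omega,\qquad \sigma=X^\top JX,\qquad c=F(b+\sigma c,z),\qquad D=\partial F(b+\sigma c,z),\qquad p=(I-D\sigma)^{-1}D.
\]
The equation for $c$ has a unique solution by causality. The matrix $p$ is the Jacobian of $c$ in $b$ at fixed $\sigma$. Finally, let $F^+=F(X^\top\omega^+,z)$ and $D^+=\partial F(X^\top\omega^+,z)$.

\begin{lemma}[Adding one example]\label{lem:cavity}
We have
\begin{align}
\omega^+-\omega&=JXc+o_*(1),\label{eq:cav1}\\
J^+-J&=JXpX^\top J+o_*(1).\label{eq:cav2}
\end{align}
Consequently, up to errors $o_*(1)$,
\begin{equation}\label{eq:cav3}
X^\top\omega^+=b+\sigma c,\qquad F^+=c,\qquad D^+=D,\qquad J^+X=JX(I-D\sigma)^{-1}.
\end{equation}
\end{lemma}

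\begin{proof}
Let $\eta=\sum_{i\in S}\|X_i^\top JX\|^4$. Then $\eta\le\Lambda^2\|JX\|_F^4=O_*(1)$. Condition on $S$ and apply Lemma~\ref{lem:overlap}(a) to the columns of the matrices $J^\top X_i$. This gives $\E\eta=o_*(1)$, and so $\eta=o_*(1)$.

Put $v=\omega+JXc$. Then $X^\top v=b+\sigma c$, so $F(X^\top v,z)=c$. By Taylor's theorem,
\[
\Psi_{S\cup\{z\}}(v)=\omega+(I-J^{-1})JXc+Xc+\sum_{i\in S}X_ir_i=v+\sum_{i\in S}X_ir_i,
\]
where $|r_i|\le C\|X_i^\top JX\|^2$. The last sum has squared norm at most $C\Lambda\eta$. Now \eqref{eq:stable} proves \eqref{eq:cav1}, and the first three claims in \eqref{eq:cav3} follow.

Next, $\max_{i\in S}|X_i^\top(\omega^+-\omega)|\le C\eta^{1/4}+|\omega^+-v|=o_*(1)$. So all the matrices $D_i$ change by $o_*(1)$, uniformly in $i$, and
\[
(J^+)^{-1}=J^{-1}-XDX^\top+o_*(1).
\]
Since $p=D+D\sigma p$, the inverse of $J^{-1}-XDX^\top$ is $J+JXpX^\top J$. This matrix and $J^+$ are both $O_*(1)$, so \eqref{eq:cav2} follows. Multiplying \eqref{eq:cav2} by $X$ and using $I+p\sigma=(I-D\sigma)^{-1}$ gives the last claim.
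\end{proof}

The lemma implies $\omega^+-\omega=J^+X(I-D\sigma)c+o_*(1)$. Apply this to each example $j$ of a sample $S$ of size $m-1$ or $m$. We obtain
\begin{equation}\label{eq:diff}
\omega_S-\omega_{S\setminus j}=v_j+e_j,\qquad \Big\|\sum_jv_jv_j^\top\Big\|=O_*(1),\qquad \sum_j|e_j|^2=o_*(m).
\end{equation}
Indeed, $v_j=J_SX_j\tilde c_j$, where $|\tilde c_j|\le(C\Lambda)^{T+2}$ for all $j$. The middle bound holds because the same matrix $J_S$ appears for every $j$. The last holds because the $e_j$ are identically distributed and each is $o_*(1)$.

\subsection{Population averages are nearly affine}

In this section $S$ has size $m-1$ or $m$. We write $\omega=\omega_S$ and $\Delta=\omega-\E\omega$, and $b=X^\top\omega$ for a fresh example $z$.

\begin{lemma}[Approximate Poincar\'e inequality]\label{lem:poincare}
Let $g$ be a deterministic, differentiable, $C$-Lipschitz map from weight trajectories to a Euclidean space. Suppose that, for all $u$ and $v$,
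\[
|g(u+v)-g(u)-dg(u)v|^2\le Cm\,\E_z|X^\top v|^4.
\]
If the Hilbert--Schmidt norm $\|dg(\omega)\|_F$ is $o_*(\sqrt m)$, then $g(\omega)-\E g(\omega)=o_*(\sqrt m)$.
\end{lemma}

\begin{proof}
By \eqref{eq:diff},
\[
\sum_j|g(\omega)-g(\omega_{S\setminus j})|^2\le C\Big\|\sum_jv_jv_j^\top\Big\|\,\|dg(\omega)\|_F^2+Cm\sum_j\E_z|X^\top v_j|^4+C\sum_j|e_j|^2 .
\]
Each term is $o_*(m)$; for the second we use Lemma~\ref{lem:overlap}(a). By Efron--Stein, $\E|g(\omega)-\E g(\omega)|^2=o_*(m)$. Since $g$ is Lipschitz, we also have $g(\omega)-\E g(\omega)=O_*(\sqrt m)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:affine}
Below, $\varphi(b,z)$ is a deterministic function, and derivatives are taken in $b$.
\begin{enumerate}
\item[(a)] If $\varphi$ is matrix-valued and its first two derivatives are bounded by $C$, then
\[
\big\|\cK[\varphi(b,z)-\E_S\varphi(b,z)]\big\|_F=o_*(\sqrt m).
\]
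\item[(b)] Let $\varphi$ be vector-valued with its first three derivatives bounded by $C$. Let $\Phi(z)$ be deterministic, with $\|\Phi\|\le C$ and $\Phi(z)-\E_S\partial\varphi(b,z)=o_*(1)$. Then
\[
\cU[\varphi(b,z)]-\E\,\cU[\varphi(b,z)]=\cK[\Phi]\Delta+o_*(\sqrt m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $g(u)=\cK[\varphi(X^\top u,z)]$, with the Frobenius norm on its values. For (b), take $g(u)=\cU[\varphi(X^\top u,z)-\Phi(z)X^\top u]$. In both cases the Lipschitz and remainder conditions of Lemma~\ref{lem:poincare} follow from Taylor's theorem and Lemma~\ref{lem:ops}.

In case (a), $\|dg\|_F^2\le Cm\sqrt\zeta$ by Lemma~\ref{lem:overlap}(c). In case (b),
\[
dg(\omega)=\cK[\partial\varphi-\E_S\partial\varphi]+\cK[\E_S\partial\varphi-\Phi].
\]
The Frobenius norm of the first term is $o_*(\sqrt m)$ by part (a), and that of the second by Lemma~\ref{lem:ops}. Now apply Lemma~\ref{lem:poincare}.
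\end{proof}

\subsection{Identifying the limit}

Call $\psi(b,z)$ \emph{regular} if it is bounded by $1$ and $1$-Lipschitz in the trajectory $b$. To prove an $o_*(1)$ bound for the averages of all regular functions, it is enough to treat those whose first four derivatives are bounded by $C$. Indeed, Gaussian smoothing at a scale $s\le1$ changes $\psi$ by at most $Cs$ and makes these derivatives at most $Cs^{-3}$. We then take $s$ to be a small power of $\min(1,\zeta)$.

\begin{proposition}\label{prop:ind}
Let $S$ have size $m-1$. Then $\sigma-R(z)=o_*(1)$. Moreover, uniformly over regular $\psi$,
\[
\E_z\Big|\E_S\psi(b,z)-\E[\psi(\bar b,z)\mid z]\Big|=o_*(1).
\]
\end{proposition}

\begin{proof}
We use induction on $T$. For $T=0$ we have $F=0$, so $b=\bar b=0$ and $\sigma=R=X^\top X$. Let $T\ge1$.

\textbf{Step 1: using the induction hypothesis.}
By causality, the parts of $b,\sigma,\bar b,R$ with all time indices below $T$ are the corresponding objects for horizon $T-1$. Since $F$ is strictly causal, $c$ and $p$ depend only on these parts of $b$ and $\sigma$. They are Lipschitz in $\sigma$ on any ball, with a constant polynomial in the radius. The induction hypothesis therefore gives
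\[
c=\bar c(b,z)+o_*(1),\qquad p=\partial\bar c(b,z)+o_*(1).
\]
The functions $\bar c$, $\partial\bar c$ and $\bar c\,\bar c^\top$ are bounded and Lipschitz, and they depend only on times below $T$. By the induction hypothesis again, their conditional means given $z$ change by $o_*(1)$ when $b$ is replaced by $\bar b$.

Put $P(z)=\E[\partial\bar c(\bar b,z)\mid z]$, so that $\cK[P]=I-\bar J^{-1}$. Lemmas~\ref{lem:ops} and~\ref{lem:affine} now yield
\begin{gather}
\|\cK[p]-\cK[P]\|_F=o_*(\sqrt m),\qquad \|\cK[cc^\top]-\Gamma\|_F=o_*(\sqrt m),\label{eq:s1}\\
\cU[c]=\bar w+\cK[P]\Delta+o_*(\sqrt m).\label{eq:s2}
\end{gather}

\textbf{Step 2: the mean.}
The $m$ examples of $S\cup\{z\}$ are exchangeable, so $\E\omega^+=m\E[XF^+]=\E\,\cU[F^+]$. Using \eqref{eq:cav3}, \eqref{eq:s2} and $\omega^+-\omega=O_*(1)$, we get
\begin{equation}\label{eq:mean}
\E\omega=\bar w+o_*(\sqrt m).
\end{equation}
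Combining this with \eqref{eq:s2} gives
\begin{equation}\label{eq:centered}
\bar J^{-1}\Delta=\Delta-\cK[P]\Delta=\omega-\cU[c]+o_*(\sqrt m).
\end{equation}

\textbf{Step 3: the response.}
Consider a matrix that is a permutation-invariant function of the sample. Write $A$ for its value on $S$ and $A^+$ for its value on $S\cup\{z\}$. Call it \emph{stable} if
\[
\|A\|=O_*(1),\qquad \|A\|_F=O_*(\sqrt m),\qquad \|A^+-A\|=o_*(1).
\]
We claim that every stable $A$ satisfies
\begin{equation}\label{eq:dyson}
\E\tr\big(A(J-\bar J)\big)=o_*(m).
\end{equation}
The matrix $J^+-I$ is a sum of $m$ exchangeable terms, one of which is $J^+XD^+X^\top$. Also $J^+XD^+=JXp+o_*(1)$ by \eqref{eq:cav3}. Hence
\begin{align*}
\E\tr\big(A^+(J^+-I)\big)&=m\,\E\tr(X^\top A^+J^+XD^+)\\
&=\E\tr\big(AJ\,\cK[p]\big)+o_*(m)=\E\tr\big(AJ\,\cK[P]\big)+o_*(m).
\end{align*}
The last step uses \eqref{eq:s1} and $\|AJ\|_F=O_*(\sqrt m)$.

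The left side equals $\E\tr(A(J-I))+o_*(m)$. Indeed, both $(A^+-A)(J^+-I)$ and the error in \eqref{eq:cav2} have rank at most $Cm$ and norm $o_*(1)$, while $JXpX^\top J$ has rank at most $C$ and norm $O_*(1)$.

Since $J-I-J\cK[P]=(J-\bar J)\bar J^{-1}$, we have shown that $\E\tr(A(J-\bar J)\bar J^{-1})=o_*(m)$. Applying this to the stable matrix $\bar JA$ proves \eqref{eq:dyson}.

Now choose $A=\cK[(\sigma-R)^\top]$, for which
\[
\tr\big(A(J-\bar J)\big)=m\,\E_z\|\sigma-R\|_F^2.
\]
The first two conditions for stability follow from Lemma~\ref{lem:ops}. For the third, write
\[
A^+-A=m\,\E_{z'}\big[X'X'^\top(J^+-J)^\top X'X'^\top\big]
\]
and substitute \eqref{eq:cav2}. By Lemma~\ref{lem:ops}, the error term contributes $o_*(1)$ to the operator norm. The main term contributes a matrix whose squared Frobenius norm is at most
\[
C\|p\|^2\cdot m\,\E_{z'}\big[\|X'^\top JX\|^2\,\|X^\top JX'\|^2\big].
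\]
The second factor is $O_*(1)$ by Lemma~\ref{lem:ops}. Its mean is $o_*(1)$ by Lemma~\ref{lem:overlap}(b), applied conditionally on $S$. So $A$ is stable, and \eqref{eq:dyson} gives $\sigma-R=o_*(1)$.

\textbf{Step 4: the covariance.}
Let $H(z)$ be deterministic with $\|H\|\le C$. We claim that
\begin{equation}\label{eq:cov}
\E\ip{\Delta}{\cK[H]\Delta}=m\,\E_z\tr(HV)+o_*(m).
\end{equation}
Put $B=\bar J^\top\cK[H]$, so that $\|B\|\le C$ and $\|B\|_F\le C\sqrt m$. By \eqref{eq:centered}, the left side of \eqref{eq:cov} equals
\[
\E\ip{\bar J^{-1}\Delta}{B\Delta}=\E\ip{\omega-\cU[c]}{B\Delta}+o_*(m).
\]
By exchangeability and Lemma~\ref{lem:cavity},
\begin{align*}
\E\ip{\omega}{B\Delta}&=\E\ip{\omega^+}{B(\omega^+-\E\omega)}+o_*(m)\\
&=m\,\E\ip{XF^+}{B\Delta+B(\omega^+-\omega)}+o_*(m)\\
&=\E\ip{\cU[c]}{B\Delta}+m\,\E\ip{Xc}{BJXc}+o_*(m).
\end{align*}
In the last line we used that $\Delta$ does not depend on $z$ and that $\cU[F^+-c]=o_*(\sqrt m)$.

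So the left side of \eqref{eq:cov} is $\E\tr(BJ\,\cK[cc^\top])+o_*(m)$. By \eqref{eq:s1}, we may replace $\cK[cc^\top]$ by $\Gamma$. By \eqref{eq:dyson} with the deterministic matrix $A=\Gamma B$, we may then replace $J$ by $\bar J$. Finally,
\[
\tr(B\bar J\Gamma)=\tr\big(\cK[H]\bar J\Gamma\bar J^\top\big)=m\,\E_z\tr(HV),
\]
which proves \eqref{eq:cov}.

\textbf{Step 5: Gaussianity.}
We may assume that the first four derivatives of $\psi$ are bounded by $C$. Fix $z$, let $\mu=X^\top\bar w$ and $G\sim\mathcal N(0,V(z))$, and define
\[
g(u,z)=-\int_0^1\Big(\E_G\psi\big(\mu+s(u-\mu)+\sqrt{1-s^2}\,G,\,z\big)-\E_G\psi(\mu+G,z)\Big)\frac{ds}{s}.
\]
This is the usual solution of Stein's equation \citep{barbour}, and it is valid also when $V$ is singular:
\[
\tr\big(V\nabla^2g(u,z)\big)-\ip{u-\mu}{\nabla g(u,z)}=\psi(u,z)-\E_G\psi(\mu+G,z).
\]
Differentiating under the integral shows that the first four derivatives of $g$ are bounded by $C$.

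Let $d(z)=\E_S\psi(b,z)-\E_G\psi(\mu+G,z)$. Put $\varphi=\operatorname{sign}(d(z))\nabla g$ and $\Phi(z)=\E_S\partial\varphi(b,z)$. Evaluating Stein's equation at $u=b$ gives
\[
m\,\E_z|d(z)|=m\,\E_z\tr(\Phi V)-\E\ip{\omega-\bar w}{\cU[\varphi(b,z)]}.
\]
By \eqref{eq:mean}, we may replace $\omega-\bar w$ by $\Delta$ at a cost of $o_*(m)$. Since $\E\Delta=0$, Lemma~\ref{lem:affine}(b) and \eqref{eq:cov} give
\[
\E\ip{\Delta}{\cU[\varphi(b,z)]}=\E\ip{\Delta}{\cK[\Phi]\Delta}+o_*(m)=m\,\E_z\tr(\Phi V)+o_*(m).
\]
Hence $\E_z|d(z)|=o_*(1)$, which completes the induction.
\end{proof}

\subsection{Test and training averages}

From now on $\omega$, $J$ and $D_i$ refer to the frozen system on all $m$ examples. Let
\[
a_i=X_i^\top\omega,\qquad c_i=F(a_i,z_i),\qquad M_i=X_i^\top JX_i,\qquad \beta_i=a_i-M_i(I+D_iM_i)^{-1}c_i.
\]

\begin{lemma}\label{lem:avg}
Uniformly over regular $\psi$, each of the following is $o_*(1)$:
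\[
\E_z\psi(X^\top\omega,z)-\E\psi(\bar b,z),\qquad
\frac1m\sum_i\psi(a_i,z_i)-\E\psi(\bar a,z),\qquad
\frac1m\sum_i\psi(\beta_i,z_i)-\E\psi(\bar b,z).
\]
\end{lemma}

\begin{proof}
For the first two quantities we may assume that $\psi$ has bounded derivatives, as before.

\emph{The first quantity.} Removing one example changes $\E_z\psi(X^\top\omega,z)$ by $O_*(m^{-1/2})$. So the mean is $o_*(1)$ by Proposition~\ref{prop:ind}. For the fluctuation, apply Lemma~\ref{lem:poincare} to the scalar function $g(u)=\sqrt m\,\E_z\psi(X^\top u,z)$, whose gradient has norm at most $C$.

\emph{The second quantity.} Use exchangeability, \eqref{eq:cav3} and Proposition~\ref{prop:ind}. In the notation of that proposition, they show that the training average has mean
\[
\E\psi\big(b+R\bar c(b,z),z\big)+o_*(1)=\E\psi(\bar a,z)+o_*(1).
\]
For the fluctuation, compare the training average with $\frac1m\sum_{i\ne j}\psi(X_i^\top\omega_{S\setminus j},z_i)$, where $S$ is now the full sample. By \eqref{eq:diff} and Taylor's theorem, the difference is at most
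\[
\frac Cm+|\ip{h}{v_j}|+\frac{C\Lambda|v_j|^2}{m}+\frac{C\sqrt\Lambda\,|e_j|}{\sqrt m},\qquad\text{where } h=\frac1m\sum_iX_i\nabla\psi(a_i,z_i).
\]
Since $|h|^2\le C\Lambda/m$, the sum over $j$ of the squared differences is $o_*(1)$. Now apply Efron--Stein.

\emph{The third quantity.} Apply Lemma~\ref{lem:cavity} with $z=z_i$. It gives $M_i=\sigma(I-D\sigma)^{-1}+o_*(1)$ and $I+D_iM_i=(I-D\sigma)^{-1}+o_*(1)$. Hence
\[
M_i(I+D_iM_i)^{-1}=\sigma+o_*(1)=R(z_i)+o_*(1),
\]
and so $\beta_i=a_i-R(z_i)F(a_i,z_i)+o_*(1)$. Now apply the second claim to the bounded, $C$-Lipschitz function $\psi(a-R(z)F(a,z),z)$, and use $\bar a-RF(\bar a,z)=\bar b$.
\end{proof}

\subsection{Training the upper layers}
\label{app:unfreeze}

We now restore $w_0$ and compare the frozen system with the true iterates \eqref{eq:gd}. Lemma~\ref{lem:avg} is unaffected, since the class of regular functions is invariant under shifts that depend on $z$. Define
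\[
Q=\frac1m\sum_i(1+|a_i|)^2,\qquad
\xi=\max_{t<T}\Big|\frac1m\sum_i\nabla_\theta\ell_t(a_{i,t},\bar\theta_t,z_i)-\E\nabla_\theta\ell_t(\bar a_t,\bar\theta_t,z)\Big|.
\]
By (A2) and $|\omega-w_0|^2\le C\Lambda m$, we have $\E Q=O_*(1)$.

To bound $\xi$, fix $\rho\ge1$ and multiply $\nabla_\theta\ell_t$ by a $1$-Lipschitz cutoff that equals $1$ for $|a|\le\rho$ and $0$ for $|a|\ge2\rho$. The product is bounded by $C\rho$ and is $C\rho$-Lipschitz. The part removed is at most $C(1+|a|)^2/\rho$. Lemma~\ref{lem:avg} and \eqref{eq:bounded} give $\E\xi\le\rho\cdot o_*(1)+O_*(1)/\rho$. Taking $\rho$ to be a small negative power of $\min(1,\zeta)$, we get $\E\xi=o_*(1)$.

Let $d_t=|w_t-\omega_t|/\sqrt m+|\theta_t-\bar\theta_t|$. Then $d_0=0$, and $\frac1m\sum_i|\hat a_{i,t}-a_{i,t}|^2\le\Lambda d_t^2$. Suppose that $d_t\le1$. By (A2), the true and frozen gradients at example $i$ differ by at most
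\begin{align*}
&C|\hat a_{i,t}-a_{i,t}|+C(1+|a_i|)d_t &&\text{for }\nabla_a\ell_t,\\
&C\big(1+|a_i|+|\hat a_{i,t}-a_{i,t}|\big)|\hat a_{i,t}-a_{i,t}|+C(1+|a_i|)^2d_t &&\text{for }\nabla_\theta\ell_t.
\end{align*}
Summing over $i$ gives $d_{t+1}\le C\Lambda Q\,d_t+\xi$. Therefore $d:=\max_td_t\le(C\Lambda Q)^T\xi$ whenever the right side is at most $1$. We work on this event.

By (A2), $\hat c_i$ and $\hat D_i$ are bounded by $C$, and
\[
\frac1m\sum_i\Big(|\hat a_i-a_i|^2+|\hat c_i-c_i|^2+\|\hat D_i-D_i\|_F^2\Big)\le C\Lambda Q\,d^2.
\]
Expanding the inverse in the definition of $\hat M_i$ shows that $\hat M_i=X_i^\top\hat JX_i$, where $\hat J=(I-\sum_iX_i\hat D_iX_i^\top)^{-1}$. Since $\hat J-J=\hat J\sum_iX_i(\hat D_i-D_i)X_i^\top J$,
\[
\sum_i\|\hat M_i-M_i\|_F^2\le\Lambda\|\hat J-J\|_F^2\le(C\Lambda)^C\sum_i\|\hat D_i-D_i\|_F^2.
\]
By nilpotency, the correction in \eqref{eq:bhat} is a polynomial in $\hat M_i,\hat D_i,\hat c_i$, and each of these is at most $(C\Lambda)^C$. It follows that $\frac1m\sum_i|\hat b_i-\beta_i|^2\le(C\Lambda Q)^Cd^2$.

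For a fresh example, Lemma~\ref{lem:ops} gives $\E_z|X^\top(w_T-\omega_T)|\le d$ and $\E_z|X^\top\omega_T|\le C\sqrt\Lambda$.

Now let $\psi$ be a test function. Three random averages appear in Theorems~\ref{thm:main} and~\ref{thm:bound}. By \eqref{eq:lip} and the bounds above, each differs from its frozen counterpart by at most
\[
2\min\{1,(C\Lambda Q)^{k}\xi\},
\]
for a constant $k\ge\max(2,T)$. This bound also holds outside the event above, because $|\psi|\le1$. Using $\min(1,s)\le s^{1/(2k)}$ and H\"older's inequality, its expectation is at most
\[
C(\E Q)^{1/2}(\E\Lambda^2)^{1/4}(\E\xi)^{1/(2k)}=o_*(1).
\]
Finally, apply Lemma~\ref{lem:avg} to the regular function $(a,z)\mapsto\psi(a_T,\bar\theta_T,z)/C$. Its first two claims give Theorem~\ref{thm:main}. Its first and third claims give Theorem~\ref{thm:bound}. \qed

\section{Proof for Proposition~\ref{prop:converse}}

Here $\bar c_1=y$, so $\bar J=I$ and $\bar w=0$. Given $z$, we therefore have $\bar b_1\sim\mathcal N(0,v)$, where $v=m\E_{z'}(X^\top X')^2\le1$.

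The true pre-activation is $b=\sum_iy_iX^\top X_i$. Given $z$, it is a sum of i.i.d.\ symmetric terms, each bounded by $1$, with total variance $v$. Bernstein's inequality gives $\E b^8\le C_0$ for an absolute constant $C_0\ge1$. Expanding the fourth power,
\[
\E b^4-\E\bar b_1^4=m\,\E(X^\top X')^4-\frac3m\E v^2\ \ge\ \zeta-\frac4m=:\zeta'.
\]
We may assume that $\zeta'>0$. Note that $\zeta'\le1$.

Let $\rho=2C_0/\zeta'\ge1$ and $\psi(a)=\min(a^4,\rho)/(4\rho)$. This is a test function. Since $a^4-a^8/\rho\le\min(a^4,\rho)\le a^4$,
\[
\E\psi(b)-\E\psi(\bar b_1)\ge\frac{\zeta'-C_0/\rho}{4\rho}=\frac{\zeta'^2}{16C_0}.
\]
By Jensen's inequality, this is a lower bound on the left side of \eqref{eq:test}. \qed

\section{Proof for Corollary~\ref{cor:conj}}

If $\|H(z)\|\le C$, then
\[
\|\cK[H]\|_F^2=m^2\,\E\tr\big(H(z)^\top X^\top X'H(z')X'^\top X\big)\le Cm\chi.
\]
This applies to $\cK[I]$, to $\Gamma$ and to $I-\bar J^{-1}$. With \eqref{eq:bounded} and Lemma~\ref{lem:ops}, it gives
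\[
\E\tr V=\frac1m\tr\big(\cK[I]\,\bar J\Gamma\bar J^\top\big)\le C\chi,\qquad
\E\|R-X^\top X\|_F^2\le\frac1m\|\bar J-I\|_F^2\le C\chi .
\]
The solution of $a=b+RF(a,z)$ is $C$-Lipschitz in $(b,R)$ when $R$ is causal and $\|R\|\le C$. Hence $\E|\bar b-X^\top\bar w|\le C\sqrt\chi$ and $\E|\bar a-\tilde a|\le C\sqrt\chi$.

Apply \eqref{eq:test} to $\psi=\min\{1,|a-X^\top\bar w_T|+|\theta-\bar\theta_T|\}$, and apply \eqref{eq:train} to $\psi=\min\{1,|a-\tilde a_T(z)|\}$. Since $\zeta\le\chi\le q+1$ and the training examples are exchangeable, both claims follow. \qed

\end{document}
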